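\documentclass[12pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\begin{document}

\title{\bf The Limits of Frequency Domain Inference for Partial Coherence Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graphical models for time series are built by testing whether partial coherences vanish, or stay below a threshold, on a frequency band. The available guarantees rest on a quantitative bound on the memory of the process. We determine, for Gaussian processes, what can be inferred without such a bound. Every finite stretch of a process with a continuous, nonsingular spectrum has exactly the law of a vector autoregression with any prescribed connected graph. A system of threshold hypotheses is testable if and only if the matrix of thresholds is reducible or has Perron root below one. In high dimensions, every sparse and well-conditioned process can be reproduced by another such process which has none of its edges and only small partial coherences. False discovery rate control then rules out discoveries. If a bound on the condition number is known, we find the exact level above which a partial coherence can be certified, and a finite sample test that attains it. Finally, under absolutely summable autocovariances, a feature of the graph can be estimated consistently if and only if it depends only on the connected components.
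\end{abstract}

\section{Introduction}

The coherence between two components of a stationary time series measures their linear association at a given frequency. The partial coherence measures what remains of this association once all leads and lags of the other components have been accounted for; see \cite{brillinger}. Joining two components whenever their partial coherence is not identically zero gives the graph of \cite{dahlhaus}, which for a Gaussian process is its conditional independence graph. This graph is a standard tool for separating direct from indirect connections, particularly in studies of brain connectivity.

A substantial theory is available for high-dimensional series. Estimators of the graph or of the inverse spectral density matrix are studied by \cite{jung}, \cite{fiecas}, \cite{zhangwu} and \cite{wang}. \cite{kp} test the hypothesis that a partial coherence does not exceed a threshold $\delta$ on a frequency band, and they develop a procedure to control the false discovery rate (FDR) over many such hypotheses. \cite{deb} construct confidence regions from a de-biased graphical lasso. These results use three kinds of conditions: bounds on the spectrum, sparsity, and a quantitative bound on the memory, such as a decay rate with fixed constants. The last condition concerns lags that exceed the length of the record, so the data cannot confirm it. One would therefore like to know which conclusions about the graph are supported by the data, by sparsity and by the eigenvalue bounds, and which are supplied by the memory bound alone.

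This paper answers that question. Our starting point, Theorem~\ref{thm.hull}, is that the data see a restriction on the inverse spectral density matrix only through the convex hull of the spectral density matrices which it allows. Hypotheses about coherences are convex and remain testable. Hypotheses about partial coherences are not, and we obtain the following results for them.
\begin{enumerate}
\item[(a)] A system of thresholds for the partial coherences is testable if and only if the matrix of thresholds is reducible or has Perron root below one (Theorem~\ref{thm.perron}). In particular, no connected graph can be rejected. Neither can the hypothesis that \emph{all} partial coherences of a $p$-dimensional process are at most $\delta$, as soon as $\delta\geq 1/(p-1)$.
\item[(b)] Sparsity and bounded eigenvalues do not restore testability. At the cost of constants that depend on neither the dimension nor the sample size, all edges of a high-dimensional graph can be removed simultaneously, and replaced by arbitrarily weak edges elsewhere, without changing the law of the data (Theorem~\ref{thm.rewire}). Procedures that control the FDR are then essentially powerless (Corollary~\ref{cor.fdr}).
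\item[(c)] If a numerical bound $\kappa$ on the condition number is known, sufficiently strong edges can be certified. We find the exact boundary, which for $\delta=0$ is $(\kappa-1)^2/(\kappa^2+6\kappa+1)$, and a test attaining it whose validity requires neither sparsity nor smoothness (Theorem~\ref{thm.single}).
\item[(d)] The obstruction persists for a fixed process as the sample size grows. Under absolutely summable autocovariances, the connected components are the only feature of the graph that can be estimated consistently (Theorem~\ref{thm.consistency}).
\end{enumerate}

The closest earlier results concern independent observations. \cite{shahpeters} show that nonparametric conditional independence is untestable, and \cite{lundborg} prove the same for Gaussian data when the conditioning variable is infinite-dimensional. We share with them the idea of hiding a dependence in a remote part of the conditioning variable. They treat one conditional independence statement, whereas we have to retain stationarity, impose all constraints of a graph or a threshold system at once, and control eigenvalues and degrees uniformly in the dimension. Moreover, we obtain equality of distributions. For time series, \cite{potscher} shows that estimating a spectral density at one frequency is ill-posed. That difficulty does not affect tests of the coherence on a band, so it does not explain the present one. \cite{hannak} give sample size lower bounds for graph selection within a smoothness class, and \cite{shishah} test conditional independence in the time domain under weak dependence conditions. Theorem~\ref{thm.perron} also solves a covariance extension problem. In the extensions of covariance selection \citep{dempster} to time series by \cite{eichler} and \cite{avventi}, autocovariances are matched on the diagonal and on the edges of the graph. We match them for all pairs.

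Our results do not contradict the positive results cited above, because the processes we construct have dependence at lags beyond the sample. They show that the memory bound cannot be replaced by the other two kinds of conditions.

Section~\ref{sec.ident} introduces the setting and the convex hull principle. Section~\ref{sec.testing} treats single and multiple hypotheses, and Section~\ref{sec.brain} discusses the consequences for connectivity studies. Section~\ref{sec.asymp} deals with consistency. Auxiliary lemmas and all proofs are collected in the supplementary material.

{\bf Convention.} We write $A^H$ for the conjugate transpose, $A_S$ for the principal submatrix with index set $S$, and $e_j$ for the $j$th unit vector. The spectral, Frobenius and maximum column sum norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_1$, and $\preceq$, $\prec$ refer to the Loewner order. $\HH$ is the real vector space of Hermitian $p\times p$ matrices and $\HH^+$ the cone of positive definite ones. Graphs have vertex set $\{1,\dots,p\}$, $p\geq3$, and are identified with their edge sets. For a graph $G$ with adjacency matrix $A_G$, the space $\HH_G$ consists of the matrices in $\HH$ whose off-diagonal entries vanish outside $G$, and $\HH_G^+=\HH_G\cap\HH^+$. For positive definite $A$ we set
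$$r_{u,v}(A)=|A_{u,v}|/\sqrt{A_{u,u}A_{v,v}}.$$
Finally, $k_M(\omega)=(2\pi M)^{-1}\sin^2(M\omega/2)/\sin^2(\omega/2)$ is the Fej\'er kernel, and $z(x)=\frac12\log\{(1+x)/(1-x)\}$, with $z(x)=\infty$ for $x\geq1$.

\section{Identification of Frequency Domain Parameters}\label{sec.ident}

Let $\{X_t,t\in\Z\}$ be a real, $p$-dimensional, centered, stationary Gaussian process. We assume that its autocovariances are
$$\Gamma(h)=E(X_hX_0^\top)=\int_{-\pi}^{\pi}e^{ih\omega}f(\omega)\,d\omega$$
for a continuous spectral density matrix $f$ with values in $\HH^+$. The class of all such $f$ is denoted by $\cF_p$. The coherence and the partial coherence are
$$\sigma_{u,v}(\omega)=r_{u,v}(f(\omega)),\qquad R_{u,v}(\omega)=r_{u,v}(f^{-1}(\omega)),$$
and the graph $G(f)$ consists of the pairs with $R_{u,v}\not\equiv0$. Let $\cF_p(\kappa)$ be the subclass on which
$$\max_\omega\lambda_{\max}(f(\omega))\leq\kappa\min_\omega\lambda_{\min}(f(\omega)),$$
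and let $\cF_p(d,\kappa)$ be the subclass on which, in addition, $G(f)$ has maximum degree at most $d$. We call $f$ \emph{autoregressive} if $f^{-1}$ is a trigonometric polynomial. By the matrix Fej\'er--Riesz theorem, the process is then a causal vector autoregression of finite order; see \cite{hannan}.

We observe $X_1,\dots,X_n$. Write $f\sim_n\widetilde f$ if $f$ and $\widetilde f$ have the same autocovariances at all lags $|h|<n$. The observations then have the same law under both. Hence, if $\widetilde f$ satisfies a null hypothesis, every test of level $\alpha$ has power at most $\alpha$ against $f$. This remains true if any number of independent stretches of length $n$ is observed.

Fix a band $\cW\subset[0,\pi]$, by which we mean a closed interval of positive length. For a nonempty set $\cK\subset\HH^+$ consider the hypothesis and the convex hull
$$H_0(\cK):\ f^{-1}(\omega)\in\cK\ \text{ for all }\omega\in\cW,\qquad \cC(\cK)=\operatorname{conv}\{\Theta^{-1}:\Theta\in\cK\}.$$
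For a connected graph $G$, call $\cK$ \emph{$G$-admissible} if it is a convex, relatively open subset of $\HH_G^+$ which is closed under complex conjugation. Strict bounds on the eigenvalues of $\Theta$, on $\|\Theta\|_1$ and on $r_{u,v}(\Theta)$ all define such sets, the last because $\sqrt{\Theta_{u,u}\Theta_{v,v}}$ is concave.

\begin{thm}\label{thm.hull}
\begin{enumerate}
\item[(i)] Let $\cK$ be $G$-admissible, and let $f\in\cF_p$ satisfy $f(\omega)\in\cC(\cK)$ for all $\omega\in\cW$. Then for every $n$ there is an autoregressive $\widetilde f\sim_nf$ which satisfies $H_0(\cK)$ and has $G(\widetilde f)=G$.
\item[(ii)] Let $\cK$ be arbitrary and $\alpha\in(0,1)$. There are tests based on $X_1,\dots,X_n$ which, for every $n$, have level $\alpha$ over all $f\in\cF_p$ satisfying $H_0(\cK)$, and whose power tends to one against every $f\in\cF_p$ such that $f(\omega)$ lies outside the closure of $\cC(\cK)$ for some $\omega\in\cW$.
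\end{enumerate}
\end{thm}

For admissible $\cK$, the theorem thus describes the alternatives that can be detected, except for those which only touch the boundary of the hull. That rapid oscillation replaces a constraint by its convex hull is a familiar principle in analysis; see \cite{tartar} and \cite{gromov}. The additional fact which gives exact matching here is that $\cC(\cK)$ is open in $\HH$, however few edges $G$ has.

The set $\{F:|F_{u,v}|\leq\delta\sqrt{F_{u,u}F_{v,v}}\}$ of positive semidefinite matrices is closed and convex. By part (ii), the hypothesis $\sup_{\omega\in\cW}\sigma_{u,v}(\omega)\leq\delta$ can therefore be tested at level $\alpha$, consistently against all alternatives, with no further assumption. We now show how different the situation is for partial coherences.

\section{Testing}\label{sec.testing}

Following \cite{kp}, for a threshold $\delta\in[0,1)$ we consider
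$$H_0^{(u,v)}:\ \sup_{\omega\in\cW}R_{u,v}(\omega)\leq\delta .$$

\subsection{Testing a Single Hypothesis}

Over the whole class $\cF_p$, no test of $H_0^{(u,v)}$ has power above its level against any alternative. This is a special case of Theorem~\ref{thm.perron} below. Suppose therefore that $f\in\cF_p(\kappa)$ with $\kappa>1$ known. All partial coherences are then at most $(\kappa-1)/(\kappa+1)$, so we take $\delta$ below this value. Define $\delta^*=\delta^*(\delta,\kappa)>\delta$ by
\begin{equation}\label{eq.star}
\frac{1+\delta^*}{1-\delta^*}=\frac{t\,\theta^*(1+\kappa-\theta^*)}{\kappa},\qquad t=\frac{1+\delta}{1-\delta},\qquad \theta^*=\min\Big\{\frac{1+\kappa}2,\frac\kappa t\Big\}.
\end{equation}
In particular, $\delta^*(0,\kappa)=(\kappa-1)^2/(\kappa^2+6\kappa+1)$.

Let $Z_n(\omega)=(2\pi n)^{-1/2}\sum_{j=1}^nX_je^{-ij\omega}$ and let
$$\widehat f_M(\omega)=\int_{-\pi}^\pi k_M(\omega-\lambda)Z_n(\lambda)Z_n^H(\lambda)\,d\lambda$$
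be the Bartlett lag-window estimator. Denote by $\mathcal L$ the set of frequencies $\omega=\pi l/M$, $1\leq l<M$, for which $[\omega-M^{-1/2},\omega+M^{-1/2}]\subset\cW$. For $2\leq s\leq p$ put
$$T_n^{(u,v)}=\max_{\omega\in\mathcal L}\ \max_{S\ni u,v,\ |S|\leq s}r_{u,v}\big(\{\widehat f_M(\omega)_S\}^{-1}\big),$$
where singular submatrices and empty maxima contribute zero, and
$$\eps_n=\kappa\Big[\frac{4\pi}{\sqrt M}+8\Big\{\frac Mn\big(s\log(81p)+\log(2M/\alpha)\big)\Big\}^{1/2}\Big].$$
We reject $H_0^{(u,v)}$ if
\begin{equation}\label{eq.test}
z(T_n^{(u,v)})>z(\delta^*)+z(\eps_n).
\end{equation}
The smoothness of $f$ enters only the statement about power, through
$$\beta_M=\sup_{|\lambda-\omega|\leq M^{-1/2}}\|f(\lambda)-f(\omega)\|_2\Big/\min_\omega\lambda_{\min}(f(\omega)).$$

\begin{thm}\label{thm.single}
\begin{enumerate}
\item[(i)] For every $r\in[\delta,\delta^*]$ there is a white noise $f\in\cF_p(1,\kappa)$ with $R_{u,v}\equiv r$ such that, for every $n$, some $\widetilde f\in\cF_p(2,\kappa)$ with $\widetilde f\sim_nf$ satisfies $H_0^{(u,v)}$.
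\item[(ii)] For every $f\in\cF_p(\kappa)$, the following holds with probability at least $1-\alpha$, simultaneously for all pairs $(u,v)$. The test \eqref{eq.test} rejects no true null hypothesis. If $G(f)$ has maximum degree at most $(s-2)/2$, it rejects $H_0^{(u,v)}$ whenever
$$\max_{\omega\in\mathcal L}z(R_{u,v}(\omega))>z(\delta^*)+z(\eps_n)+z(\eps_n+\beta_M).$$
\end{enumerate}
\end{thm}

Thus $\delta^*$ is the exact detection boundary. No valid test has nontrivial power against all sparse white noise alternatives with partial coherence $r\leq\delta^*$. If $M\to\infty$ and $M(s\log p+\log M)/n\to0$, the test \eqref{eq.test} detects every fixed excess over $\delta^*$, uniformly over sparse alternatives with $\beta_M\to0$. Its validity is retained if the maximum over $S$ is replaced by a single set of size at most $s$ selected from the data.

\subsection{Testing Multiple Hypotheses}

Let $\Delta=(\delta_{u,v})$ be a symmetric matrix with zero diagonal and entries in $[0,1]$, and consider
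$$H_0^\Delta:\ \sup_{\omega\in\cW}R_{u,v}(\omega)\leq\delta_{u,v}\quad\text{for all }u\neq v .$$
An entry $\delta_{u,v}=0$ excludes an edge, while $\delta_{u,v}=1$ leaves the pair unrestricted. Let $G_\Delta$ be the graph of the positive entries of $\Delta$.

\begin{thm}\label{thm.perron}
\begin{enumerate}
\item[(i)] Suppose that $G_\Delta$ is connected and $\lambda_{\max}(\Delta)\geq1$. Let $f\in\cF_p$ and $b>\max_\omega\|f^{-1}(\omega)\|_2$. For every $n$ there is an autoregressive $\widetilde f\sim_nf$ which satisfies $H_0^\Delta$ on all of $[0,\pi]$, has graph $G_\Delta$, and obeys
$$\max_\omega\|\widetilde f^{-1}(\omega)\|_2<b,\qquad\max_\omega\|\widetilde f^{-1}(\omega)\|_1\leq b(1+\|\Delta\|_1).$$
Hence no test of $H_0^\Delta$ has power above its level against any $f\in\cF_p$.
\item[(ii)] In all other cases there are level $\alpha$ tests of $H_0^\Delta$ over $\cF_p$ with nontrivial power. If $\lambda_{\max}(\Delta)<1$, their power tends to one whenever some coherence exceeds $\lambda_{\max}(\Delta)$ somewhere in $\cW$. If $G_\Delta$ is disconnected, it tends to one whenever some coherence between different components of $G_\Delta$ is nonzero somewhere in $\cW$.
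\end{enumerate}
\end{thm}

With $\Delta=A_G$, part (i) shows that the first $n$ autocovariances of any process can be extended to a process with any prescribed connected graph $G$. With a common threshold $\delta$, the intersection of all $H_0^{(u,v)}$ is testable if and only if $\delta<1/(p-1)$. The condition $\lambda_{\max}(\Delta)<1$ is known in Gaussian graphical models as walk-summability \citep{malioutov}.

The process in Theorem~\ref{thm.perron}(i) can be taken sparse, and it retains the lower bound on the spectrum. Its spectral density may, however, have high peaks. The next theorem shows that in high dimensions such peaks are not needed.

\begin{thm}\label{thm.rewire}
Let $d\geq1$, $\kappa\geq1$ and $\delta>0$. There are constants $d'\geq d$, $\kappa'\geq\kappa$ and $p_0$, depending only on $(d,\kappa,\delta)$, with the following property. For all $p\geq p_0$, all $n$ and all $f\in\cF_p(d,\kappa)$, there is an autoregressive $\widetilde f\in\cF_p(d',\kappa')$ such that
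\begin{enumerate}
\item[(i)] $\widetilde f\sim_nf$;
\item[(ii)] the graphs $G(\widetilde f)$ and $G(f)$ have no edge in common;
\item[(iii)] all partial coherences of $\widetilde f$ are smaller than $\delta$ at all frequencies.
\end{enumerate}
\end{thm}

Theorem~\ref{thm.single}(ii) shows that some increase of $\kappa$ is unavoidable. The constants produced by our proof grow rapidly with $d$, and we have not tried to optimize them.

Consider now any procedure which tests $H_0^{(u,v)}$ for all pairs, on the basis of one or several independent stretches of length $n$. Let $\widehat E$ be the set of rejected pairs, $\mathcal H_0(f)$ the set of true null hypotheses, and
$$FDR(f)=E_f\Big(\frac{|\widehat E\cap\mathcal H_0(f)|}{\max(1,|\widehat E|)}\Big).$$

\begin{corollary}\label{cor.fdr}
Let $n$, the band $\cW$ and the threshold $\delta\in[0,1)$ be arbitrary.
\begin{enumerate}
\item[(i)] If $FDR\leq\alpha$ for every autoregressive process whose graph is a path, then $P_f(\widehat E\neq\emptyset)\leq\alpha p/(p-2)$ for every $f\in\cF_p$.
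\item[(ii)] Given $d$ and $\kappa$, there are $d'$, $\kappa'$ and $p_0$ depending only on $(d,\kappa)$ such that, if $p\geq p_0$ and $FDR\leq\alpha$ on $\cF_p(d',\kappa')$, then $P_f(\widehat E\neq\emptyset)\leq2\alpha$ for every $f\in\cF_p(d,\kappa)$.
\end{enumerate}
\end{corollary}

\section{Graphical Models for Brain Connectivity}\label{sec.brain}

In the EEG study of \cite{kp}, graphs on $p=72$ channels are computed from epochs of length $n=256$, with $\delta=0$ and $\alpha=0.1$. Suppose that a procedure for such epochs controlled the FDR for all Gaussian autoregressions whose graph is a path. By Corollary~\ref{cor.fdr}(i), it would return a nonempty graph with probability at most $0.103$ under every $f\in\cF_p$, even with an unlimited number of independent epochs. Each reported edge is thus conditional on an assumption about dependence over times longer than an epoch. A graph of coherences needs no such assumption.

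Theorem~\ref{thm.single} offers a bound on the condition number as an alternative assumption. It also gives the threshold a second role, since comparing a smoothed partial coherence with $\delta^*$ protects the null hypothesis with threshold $\delta$ against all unresolved spectral detail. Table~\ref{table.1} lists some values.

\begin{table}[h]
\centering
\begin{tabular}{|c|cccc|}
\hline
 & $\kappa=2$ & $\kappa=5$ & $\kappa=10$ & $\kappa=100$\\ \hline
$\delta=0$ & 0.059 & 0.286 & 0.503 & 0.925\\
$\delta=0.2$ & 0.250 & 0.459 & 0.639 & 0.949\\ \hline
\end{tabular}
\caption{The detection boundary $\delta^*(\delta,\kappa)$ defined in \eqref{eq.star}.}\label{table.1}
\end{table}

\section{Asymptotic Considerations}\label{sec.asymp}

So far the process $\widetilde f$ has depended on $n$. One might hope that the problem disappears if the process is fixed and only consistency is required. Fix $p$ and let $\mathcal A_p$ be the class of $f\in\cF_p$ with $\sum_h\|\Gamma(h)\|_2<\infty$, which is the classical setting for time series graphs. A function $\phi$ on the set of graphs is \emph{consistently estimable} on a class if there are statistics $\widehat\phi_n(X_1,\dots,X_n)$ with $P_f\{\widehat\phi_n=\phi(G(f))\}\to1$ for every $f$ in that class.

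\begin{thm}\label{thm.consistency}
\begin{enumerate}
\item[(i)] A function $\phi$ is consistently estimable on $\mathcal A_p$ if and only if $\phi(G)$ depends only on the partition of the vertices into the connected components of $G$.
\item[(ii)] Let $\delta=0$. If a sequence of tests of $H_0^{(u,v)}$ is consistent against every alternative with a real-analytic spectral density, then there is an $f\in\mathcal A_p$ with $R_{u,v}\equiv0$ under which the rejection probability has limit superior one.
\item[(iii)] For every positive, nondecreasing and unbounded function $w$, the whole graph is consistently estimable on $\{f\in\cF_p:\sum_hw(|h|)\|\Gamma(h)\|_2<\infty\}$.
\end{enumerate}
\end{thm}

Already for $p=3$, neither a single edge nor the number of edges can be estimated consistently under absolute summability. By part (iii), any known strengthening of summability by an unbounded weight is enough.

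\newpage
\begin{center}
{\LARGE\bf Supplementary Material}
\end{center}
\appendix

\section{Auxiliary Lemmas}

\subsection{Partial coherences of averaged spectral matrices}

For $F\in\HH^+$ and $S\ni u,v$, write $R_S(F)=r_{u,v}(\{F_S\}^{-1})$. Let $A=\{u,v\}$, and let $\Sigma_S(F)=[(\{F_S\}^{-1})_A]^{-1}$ be the Schur complement of $F_S$ onto $A$. A $2\times2$ matrix and its inverse have the same value of $r_{u,v}$, so $R_S(F)=r_{u,v}(\Sigma_S(F))$.

\begin{lem}\label{lem.two}
Let $J=\operatorname{diag}(1,-1)$. For a positive definite $2\times2$ matrix $\Sigma$ with $r=r_{1,2}(\Sigma)$,
\begin{equation}\label{eq.var}
\frac{1+r}{1-r}=\max_{x\neq0}\frac{x^H\Sigma x}{(Jx)^H\Sigma(Jx)}.
\end{equation}
Consequently, if $(1-\eps)F_S\preceq F'_S\preceq(1+\eps)F_S$ with $\eps<1$, then $|z(R_S(F'))-z(R_S(F))|\leq z(\eps)$.
\end{lem}

\begin{proof}
The numerator and denominator in \eqref{eq.var} are $q+c$ and $q-c$, where $q=\Sigma_{1,1}|x_1|^2+\Sigma_{2,2}|x_2|^2$ and $c=2\operatorname{Re}(\bar x_1\Sigma_{1,2}x_2)$. We have $|c|\leq rq$, and $c=rq$ is attained. For the second assertion, the Loewner bounds pass to the Schur complements, so \eqref{eq.var} changes by a factor of at most $(1+\eps)/(1-\eps)$.
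\end{proof}

The next lemma uses the chord inequality behind the matrix Kantorovich inequality; see \cite{marshall}.

\begin{lem}\label{lem.kant}
Let $\Theta$ be a random matrix with $I\preceq\Theta\preceq\kappa I$ and $r_{u,v}(\Theta)\leq\delta$, and let $F=E\Theta^{-1}$. Then $R_S(F)\leq\delta^*(\delta,\kappa)$ for every $S\ni u,v$.
\end{lem}

\begin{proof}
Put $T=(E\Theta)_A$ and $\Sigma=\Sigma_S(F)$. Operator convexity of the inverse gives $F^{-1}\preceq E\Theta$. Together with $\{F_S\}^{-1}\preceq(F^{-1})_S$, this yields $\Sigma\succeq T^{-1}$. Since $\kappa/\theta\leq1+\kappa-\theta$ on $[1,\kappa]$, we also have $\kappa\Sigma\preceq\kappa F_A\preceq(1+\kappa)I-T$.

Let $x\in\C^2$ be a unit vector, $y=Jx$ and $\theta=x^HTx$. Applying \eqref{eq.var} to $\Theta_A$ and taking expectations gives $y^HTy\leq t\theta$, and clearly $y^HTy\leq\kappa$. As $y^HT^{-1}y\geq1/(y^HTy)$,
$$\frac{x^H\Sigma x}{y^H\Sigma y}\leq\frac{\min(\kappa,t\theta)(1+\kappa-\theta)}{\kappa}.$$
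The right-hand side is largest at $\theta=\theta^*$. The assertion follows from \eqref{eq.var}.
\end{proof}

\subsection{Convex hulls of inverses}

\begin{lem}\label{lem.open}
If $\cK$ is $G$-admissible, then $\cC(\cK)$ is open in $\HH$.
\end{lem}

\begin{proof}
The interior of a convex set is convex, so it suffices to show that $\Theta_0^{-1}$ is an interior point for each $\Theta_0\in\cK$. If it is not, there is a nonzero $Z\in\HH$ such that $\ell(\Theta)=\tr(Z\Theta^{-1})$ attains its minimum over $\cK$ at $\Theta_0$. Let $\Theta$ be any minimizer and let $x\in\C^p$ be supported on an edge of $G$. By the Sherman--Morrison formula,
$$\ell(\Theta+\tau xx^H)=\ell(\Theta)-\frac{\tau}{1+\tau x^H\Theta^{-1}x}\,x^H\Theta^{-1}Z\Theta^{-1}x .$$
Small $\tau$ of both signs are allowed, so the last factor vanishes. Hence $\Theta+\tau xx^H$ is again a minimizer whenever it lies in $\cK$.

The space $\HH_G$ has a basis of such matrices $xx^H$. Moving along one basis direction at a time shows that $\ell$ is constant near $\Theta_0$. Since $\ell$ is analytic on the convex cone $\HH_G^+$ and homogeneous of degree $-1$, it vanishes on $\HH_G^+$.

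Now take $\Theta=I-A_G/p$. As $G$ is connected, the Neumann series shows that all entries of $\Theta^{-1}$ are positive. The cone $\HH_G^+$ is invariant under congruence with invertible diagonal matrices. Therefore $\sum_{u,v}Z_{v,u}(\Theta^{-1})_{u,v}c_u\bar c_v=0$ for all $c\in\C^p$ with nonzero coordinates, and so for all $c$. This forces $Z=0$, a contradiction.
\end{proof}

For $b\in(0,\infty]$ define
$$\cK(\Delta,b)=\{\Theta\in\HH_{G_\Delta}^+:\ \|\Theta\|_2<b,\ \ r_{u,v}(\Theta)<\delta_{u,v}\text{ for all }\{u,v\}\in G_\Delta\}.$$

\begin{lem}\label{lem.perron}
If $G_\Delta$ is connected and $\lambda=\lambda_{\max}(\Delta)\geq1$, then $\cC(\cK(\Delta,b))$ contains every $F\succ b^{-1}I$. In particular, $\cC(\HH_G^+)=\HH^+$ for every connected graph $G$.
\end{lem}

\begin{proof}
First let $b=\infty$. For $0<\tau<1$, the matrix $I-\tau\Delta/\lambda$ belongs to $\cK(\Delta,\infty)$. By the Perron--Frobenius theorem, $(1-\tau)(I-\tau\Delta/\lambda)^{-1}\to\varphi\varphi^\top$ as $\tau\uparrow1$, where $\varphi$ has positive coordinates. The set $\cK(\Delta,\infty)$ is invariant under diagonal congruence. Hence the closure of the convex cone $\cC(\cK(\Delta,\infty))$ contains every $xx^H$, and thus every positive semidefinite matrix. A convex set in a finite-dimensional space contains the interior of its closure, which proves the claim.

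For finite $b$, choose $c>1/b$ with $F\succ cI$. Write $F-cI=\sum_j\pi_j\Theta_j^{-1}$ as a finite convex combination with $\Theta_j\in\cK(\Delta,\infty)$. For small $\eta>0$,
$$F=(1-\eta)\Big(\frac{1-\eta}{c}I\Big)^{-1}+\sum_j\eta\pi_j(\eta\Theta_j)^{-1}$$
is a convex combination of inverses of elements of $\cK(\Delta,b)$. The last assertion is the case $\Delta=A_G$, $b=\infty$.
\end{proof}

\subsection{Local modifications}

The following update is the basic step of iterative proportional scaling \citep{speed}. What we use is that it acts affinely on the inverse.

\begin{lem}\label{lem.local}
Let $\Theta\in\HH^+$, let $S$ be a set of vertices and $F=(\Theta^{-1})_S$. For positive definite $F'$, let $\Theta[F']$ be obtained by adding $F'^{-1}-F^{-1}$ to the $S\times S$ block of $\Theta$. The matrices $\Theta[F']$ are exactly the positive definite matrices that agree with $\Theta$ outside $S\times S$, and the map $F'\mapsto\Theta[F']^{-1}$ is affine.
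\end{lem}

\begin{proof}
The Schur complement of $\Theta$ onto $S$ is $F^{-1}$, so that of $\Theta[F']$ is $F'^{-1}$. This gives the first assertion. With $U$ the complement of $S$, block inversion gives
$$\Theta[F']^{-1}=\begin{pmatrix}0&0\\0&\{\Theta_U\}^{-1}\end{pmatrix}+LF'L^H,\qquad L=\begin{pmatrix}I\\-\{\Theta_U\}^{-1}\Theta_{U,S}\end{pmatrix}.\qedhere$$
\end{proof}

The next lemma is the main step towards Theorem~\ref{thm.rewire}. It removes all edges of a matching by adding random matrices of low rank. These make the diagonal of $\Theta$ large while changing the mean of $\Theta^{-1}$ only slightly, and a fixed point argument cancels that change.

\begin{lem}\label{lem.round}
Let $0<a\leq b$ and $\delta>0$. There are $k$ and $b'$, depending only on $(a,b,\delta)$, with the following property. Let a matching $\cM$ be partitioned into groups of between $k$ and $2k$ edges, with vertex sets $S_1,\dots,S_q$. If $aI\preceq\Theta\preceq bI$, then $\Theta^{-1}$ is a finite convex combination of inverses of matrices $\Theta'$ such that
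\begin{enumerate}
\item[(a)] $(a/2)I\preceq\Theta'\preceq b'I$;
\item[(b)] $\Theta'-\Theta$ vanishes outside $\bigcup_iS_i\times S_i$;
\item[(c)] $\Theta'_{u,v}=0$ for all $\{u,v\}\in\cM$;
\item[(d)] $r_{u,w}(\Theta')<\delta$ for all $u\in\bigcup_iS_i$ and all $w\neq u$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $\eps=a/(2b^2)$. Choose $\lambda\geq4b$ and an odd prime $m$ so large that
\begin{equation}\label{eq.choice}
\frac{2b}\lambda+\frac1{\sqrt m}<\delta,\qquad\frac{b}{\sqrt{\lambda a/2}}<\delta,\qquad\frac{6b(2/a+\eps)^2}{m-1}\leq\eps .
\end{equation}
Set $k=m(m-1)/2$ and $b'=b+3\lambda m/2$.

The $m^2$ row vectors $m^{-1/2}(\exp\{2\pi i(c_1j^2+c_2j)/m\})_{j=1}^m$, where $1\leq c_1,c_2\leq m$, form $m$ orthonormal bases of $\C^m$, one for each $c_1$. By the evaluation of Gauss sums, vectors from different bases have inner product of modulus $m^{-1/2}$; see \cite{wootters}. Within each group, assign distinct vectors $g_e$ from this family to the edges $e$, using at least $(m-1)/2$ complete bases. Then, summing over a group,
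\begin{equation}\label{eq.frame}
\frac{m-1}2I\preceq\sum_eg_e^Hg_e\preceq mI .
\end{equation}

We treat the groups in turn. At each step we add to the corresponding diagonal block a random matrix $VV^H-N$ with $0\preceq N\preceq(a/2)I$, in such a way that the conditional mean of the inverse is preserved.

Let $S$ be the current vertex set, $\Theta^\circ$ the current matrix and $F=((\Theta^\circ)^{-1})_S$. The earlier steps concerned disjoint blocks, so $\Theta^\circ\succeq(a/2)I$ and $\Theta^\circ_S=\Theta_S$. Since $F^{-1}\preceq\Theta^\circ_S$, we obtain $b^{-1}I\preceq F\preceq(2/a)I$. For Hermitian $Y$ with $0\preceq Y\preceq\eps I$, put $N=F^{-1}-(F+Y)^{-1}$. Then
$$0\preceq N\preceq F^{-1}YF^{-1}\preceq(a/2)I.$$

For each edge $e=\{u,v\}$ of the group, with $u<v$, let $c_e=-(\Theta_{v,u}-N_{v,u})/\lambda$, so that $|c_e|\leq1/2$. Let $\zeta_e$ be independent symmetric signs. Define the $|S|\times2m$ matrix $V$ by taking as its rows $u$ and $v$
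$$\zeta_e\sqrt\lambda\;B_e\otimes g_e,\qquad B_e=\begin{pmatrix}1&0\\c_e&\sqrt{1-|c_e|^2}\end{pmatrix}.$$
The matrices $B_eB_e^H$ and $B_e^HB_e$ have eigenvalues $1\pm|c_e|\in[1/2,3/2]$. By \eqref{eq.frame} and the independence of the signs,
\begin{equation}\label{eq.V}
\frac{\lambda(m-1)}4I\preceq V^HV\preceq\frac{3\lambda m}2I,\qquad E(VV^H)=\lambda\bigoplus_eB_eB_e^H\preceq\frac{3\lambda}2I .
\end{equation}
The Woodbury formula gives $F':=\{(F+Y)^{-1}+VV^H\}^{-1}=F+Y-D$, where
$$D=(F+Y)V\{I+V^H(F+Y)V\}^{-1}V^H(F+Y).$$
By \eqref{eq.V} and \eqref{eq.choice},
$$0\preceq ED\preceq\frac{4b}{\lambda(m-1)}\cdot\frac{3\lambda}2\,(F+Y)^2\preceq\eps I .$$
Thus $Y\mapsto ED$ maps the compact convex set $\{0\preceq Y\preceq\eps I\}$ continuously into itself. By Brouwer's theorem it has a fixed point, and for this $Y$ we have $EF'=F$. Replace $\Theta^\circ$ by $\Theta^\circ[F']$. This adds $F'^{-1}-F^{-1}=VV^H-N$ to the block, and it preserves the mean of the inverse by Lemma~\ref{lem.local}.

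Let $\Theta'$ be the final matrix, which takes finitely many values. Property (b) is clear, and (a) follows from the bounds on $N$ and $V^HV$. Property (c) holds because $(VV^H)_{v,u}=\lambda c_e$. For (d), note that $\Theta'_{u,u}\geq\lambda$ for $u\in S_i$. If $w\in S_i$ belongs to another edge, then $|\Theta'_{u,w}|\leq2b+\lambda m^{-1/2}$. If $w\notin S_i$, then $|\Theta'_{u,w}|\leq b$ and $\Theta'_{w,w}\geq a/2$. In both cases \eqref{eq.choice} gives $r_{u,w}(\Theta')<\delta$. The remaining case is covered by (c).
\end{proof}

\section{Proofs of Main Results}

\begin{proof}[Proof of Theorem~\ref{thm.hull}(i)]
By Lemma~\ref{lem.open}, $f$ takes values in $\cC(\cK)$ on a closed interval $\cW'$ which is a neighborhood of $\cW$ in $[0,\pi]$. The compact set $f(\cW')$ then lies in the interior of a polytope whose vertices are inverses of elements of $\cK$. By Lemma~\ref{lem.perron}, $f([0,\pi])$ lies in the interior of a second polytope whose vertices are inverses of elements of $\HH_G^+$. Triangulating either polytope without new vertices, we can write each of its points as $Y=\sum_j\pi_j(Y)\Theta_j^{-1}$, where the $\Theta_j^{-1}$ are its vertices and the probability weights $\pi_j$ are continuous.

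Let $\mathcal V$ be the space of Hermitian trigonometric polynomials of degree less than $n$ with real coefficient matrices, equipped with the supremum norm. Let $\mathsf P$ denote truncation of the Fourier series to $|h|<n$. Choose $\varrho>0$ so small that, for all $Q$ in the ball $\mathcal B=\{Q\in\mathcal V:\|Q\|\leq\varrho\}$, the function $f+Q$ maps $\cW'$ into the first polytope and $[0,\pi]$ into the second.

\emph{Step 1: oscillation.} Partition $[0,\pi]$ into cells of length at most $1/N$, such that $\cW'$ is a union of cells. Use the first polytope for the cells in $\cW'$ and the second for the others. Given $Q\in\mathcal B$, divide a cell with midpoint $\omega_0$ into consecutive intervals of relative lengths $\pi_j((f+Q)(\omega_0))$, and set $T_Q=\Theta_j$ on the $j$th interval. Extend $T_Q$ by $T_Q(-\omega)=\overline{T_Q(\omega)}$.

The map $Q\mapsto T_Q$ is continuous from $\mathcal B$ to $L^1$. The function $T_Q^{-1}$ is bounded uniformly in $N$ and $Q$, and its average over the cell is $(f+Q)(\omega_0)$. By equicontinuity of the functions $f+Q$ and $e^{ih\omega}$, $|h|<n$, we can fix $N$ such that
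$$\|\mathsf PT_Q^{-1}-\mathsf Pf-Q\|\leq\varrho/2\qquad\text{for all }Q\in\mathcal B .$$

\emph{Step 2: smoothing.} Put
$$\Theta_Q(\omega)=(k_L*T_Q)(\omega)+\eta\cos(L\omega)A_G,\qquad\eta>0.$$
This is a trigonometric polynomial with real coefficient matrices and values in $\HH_G$. Its coefficient at lag $L$ is $\eta A_G/2$, so its graph is exactly $G$.

The values of $k_L*T_Q$ lie in a fixed compact convex subset of $\HH_G^+$, near which inversion is Lipschitz. As $L\to\infty$, we have $k_L*T_Q\to T_Q$ in $L^1$, uniformly in $Q$ because $\{T_Q:Q\in\mathcal B\}$ is compact in $L^1$. On $\cW'\cup(-\cW')$ the values of $T_Q$ lie in a fixed compact convex subset of $\cK$. For $\omega\in\cW$, the kernel $k_L(\omega-\cdot)$ puts mass $1-o(1)$ on this set of frequencies, uniformly in $\omega$. Hence, for large $L$ and small $\eta$, the following holds for all $Q\in\mathcal B$: the function $\Theta_Q$ is positive definite, $\Theta_Q(\cW)\subset\cK$, and
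$$\|\Phi(Q)-Q\|\leq\varrho,\qquad\text{where }\ \Phi(Q)=\mathsf P\Theta_Q^{-1}-\mathsf Pf\in\mathcal V .$$

\emph{Step 3: exact matching.} The continuous map $Q\mapsto Q-\Phi(Q)$ sends $\mathcal B$ into itself. At a Brouwer fixed point we have $\Phi(Q)=0$, and $\widetilde f=\Theta_Q^{-1}$ has all the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.hull}(ii)]
For $n<4$ we never reject. Otherwise let $m=\lfloor n/4\rfloor$, $L=\lfloor\sqrt m\rfloor$ and $\widetilde\Gamma(h)=m^{-1}\sum_{j=1}^mX_{j+h}X_j^\top$ for $0\leq h\leq L$. Let $\widehat\Gamma(h)$ be the usual sample autocovariance with divisor $n$, and put
$$V_n=\sum_{|h|\leq n/2}\|\widehat\Gamma(h)\|_F^2,\qquad v_n=\sum_{|h|\leq n/2}\|\Gamma(h)\|_F^2,\qquad D_n(f)=\sum_{h=0}^L\|\widetilde\Gamma(h)-\Gamma(h)\|_F^2 .$$
By Isserlis' formula and the Cauchy--Schwarz inequality, each entry of $\widetilde\Gamma(h)$ has variance at most $2v_n/m$. Since $E\widehat\Gamma(h)=(1-|h|/n)\Gamma(h)$, we have $EV_n\geq v_n/4$. Thus $ED_n(f)\leq Cp^2n^{-1/2}EV_n$, where $C$ denotes an absolute constant.

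By Theorem~8 of \cite{carbery}, a nonnegative, nonzero polynomial $V$ of degree at most four in a Gaussian vector satisfies $P(V\leq\eps EV)\leq C\eps^{1/4}$. Combining this with Markov's inequality, we find an absolute constant $C_0$ such that, for every $f\in\cF_p$,
$$P_f\{D_n(f)>c_n\}\leq\alpha,\qquad c_n=C_0\alpha^{-5}p^2n^{-1/2}V_n .$$
Reject if the infimum of $D_n(g)$ over all $g$ satisfying $H_0(\cK)$ exceeds $c_n$. This test has level $\alpha$.

Now fix $f$ with $f(\omega_0)$ outside the closure of $\cC(\cK)$. By continuity we may take $\omega_0$ in the interior of $\cW$. The autocovariances of $f$ are square summable, so each entry of $\widehat\Gamma(h)$ has variance $O(1/n)$, uniformly in $h$. Hence $EV_n=O(1)$, and both $c_n$ and $D_n(f)$ tend to zero in probability. It therefore suffices to show that, for some $L_0$, the vector $(\Gamma(0),\dots,\Gamma(L_0))$ has positive distance from the corresponding vectors of all null processes.

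Otherwise there are null spectral densities $g_j$ whose autocovariances converge to those of $f$ at every lag. As $\int\tr g_j$ is bounded, $\int\varphi g_j\to\int\varphi f$ for every continuous periodic $\varphi$. Take for $\varphi$ a probability density concentrated on a small neighborhood of $\omega_0$ in $\cW$. Then every $\int\varphi g_j$ lies in the closure of $\cC(\cK)$ while $\int\varphi f$ does not, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.single}]
(i) Choose $w\notin\{u,v\}$ and let $x_\pm=(e_u\pm e_v)/\sqrt2$. For $\theta\in[1,\theta^*]$ put $c=\{(\theta-1)(\kappa-\theta)\}^{1/2}$. Let $\widetilde f^{-1}(\omega)$ act as multiplication by $t\theta$ on $x_-$, as the identity on the coordinates other than $u,v,w$, and as
$$\begin{pmatrix}\theta&ce^{in\omega}\\ce^{-in\omega}&1+\kappa-\theta\end{pmatrix}=\left[\frac1\kappa\begin{pmatrix}1+\kappa-\theta&-ce^{in\omega}\\-ce^{-in\omega}&\theta\end{pmatrix}\right]^{-1}$$
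on the span of $x_+$ and $e_w$. This block has eigenvalues $1$ and $\kappa$, and $t\theta\in[1,\kappa]$. Hence $\widetilde f\in\cF_p(2,\kappa)$. The $\{u,v\}$ block of $\widetilde f^{-1}$ has eigenvectors $x_\pm$ with eigenvalues $\theta$ and $t\theta$, so the partial coherence equals $(t-1)/(t+1)=\delta$.

The only nonzero autocovariances of $\widetilde f$ are at lags $0$ and $\pm n$. Thus $\widetilde f\sim_nf$, where the constant matrix $f\in\cF_p(1,\kappa)$ is the average of $\widetilde f$, which does not depend on $n$. Under $f$ the pair $(u,v)$ is independent of the other components, and its partial coherence $r$ satisfies $(1+r)/(1-r)=t\theta(1+\kappa-\theta)/\kappa$. As $\theta$ runs through $[1,\theta^*]$, $r$ runs through $[\delta,\delta^*]$.

(ii) We may assume that $\eps_n<1$ and, by scaling, that $\kappa^{-1}I\preceq f\preceq I$. Put $y=s\log(81p)+\log(2M/\alpha)$, so that $My\leq n$. For a unit vector $x\in\C^p$, Parseval's identity gives
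$$0\leq x^H\widehat f_M(\omega)x\leq\frac M{2\pi n}\sum_{j=1}^n\|X_j\|_2^2 .$$
The covariance matrix of the whole sample has norm at most $2\pi$, and $E\widehat f_M=k_M*k_n*f\preceq I$. Hence $x^H\widehat f_M(\omega)x$ is a weighted sum of independent $\chi_1^2$ variables with weights $0\leq\mu_j\leq M/n$ and $\sum_j\mu_j\leq1$. By Lemma~1 of \cite{laurent}, it deviates from its mean by more than $2\|\mu\|_2\sqrt y+2\|\mu\|_\infty y\leq4\sqrt{My/n}$ with probability at most $2e^{-y}$.

The unit sphere of $\C^s$ has a $1/4$-net with at most $81^s$ points, and the norm of a Hermitian matrix is at most twice the maximum modulus of its quadratic form on this net. By a union bound, with probability at least $1-\alpha$,
$$\|\{\widehat f_M(\omega)-E\widehat f_M(\omega)\}_S\|_2\leq8\sqrt{My/n}\qquad\text{for all }\omega\in\mathcal L,\ |S|\leq s .$$

Since $k_M(\lambda)\leq\pi/(2M\lambda^2)$ on $[-\pi,\pi]$ and $n\geq M$, the density $k_M*k_n$ has mass at most $4\pi M^{-1/2}$ outside $[-M^{-1/2},M^{-1/2}]$. Let $F(\omega)$ be the average of $f(\omega-\cdot)$ with respect to this density conditioned on that interval. Then $\|E\widehat f_M(\omega)-F(\omega)\|_2\leq4\pi M^{-1/2}$. On the above event, therefore,
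$$(1-\eps_n)F(\omega)_S\preceq\widehat f_M(\omega)_S\preceq(1+\eps_n)F(\omega)_S .$$
For $\omega\in\mathcal L$, the matrix $F(\omega)$ is an average of $f$ over frequencies in $\cW$. Under $H_0^{(u,v)}$, Lemma~\ref{lem.kant} gives $R_S(F(\omega))\leq\delta^*$, and Lemma~\ref{lem.two} shows that \eqref{eq.test} does not reject.

For the statement about power, let $S$ consist of $u$, $v$ and their neighbors. Rows $u$ and $v$ of $f^{-1}(\omega)$ vanish outside $S$, so block inversion gives $R_S(f(\omega))=R_{u,v}(\omega)$. On the same event, $\widehat f_M(\omega)_S$ lies between $\{1\mp(\eps_n+\beta_M)\}f(\omega)_S$. Lemma~\ref{lem.two} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.perron}]
(i) The set $\cK(\Delta,b)$ is $G_\Delta$-admissible, and by Lemma~\ref{lem.perron} its hull contains $f(\omega)$ for all $\omega$. Apply Theorem~\ref{thm.hull}(i) with the band $[0,\pi]$. The bound on $\|\cdot\|_1$ follows from $|\Theta_{u,v}|\leq\delta_{u,v}b$ for $\Theta\in\cK(\Delta,b)$ and $u\neq v$.

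(ii) Let $\lambda=\lambda_{\max}(\Delta)<1$, and let $\Theta\in\HH^+$ satisfy $r_{u,v}(\Theta)\leq\delta_{u,v}$ for all pairs. After rescaling to unit diagonal, $\Theta=I-B$ with $|B_{u,v}|\leq\delta_{u,v}$, so $\|B\|_2\leq\lambda$. The condition number of $(I-B)^{-1}$ is thus at most $(1+\lambda)/(1-\lambda)$, and \eqref{eq.var} gives $r_{u,v}(\Theta^{-1})\leq\lambda$ for all pairs. If instead $G_\Delta$ is disconnected, then $\Theta^{-1}$ is block diagonal. Both restrictions on $\Theta^{-1}$ pass to the closed convex hull, so Theorem~\ref{thm.hull}(ii) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.rewire}]
By scaling, assume that $I\preceq f^{-1}\preceq\kappa I$. Let $G_0$ be the union of $G(f)$ and a Hamiltonian path. It has maximum degree at most $D=d+2$, at least $p-1$ edges and no isolated vertex.

Say that two edges of $G_0$ conflict if they share a vertex or are joined by an edge of $G_0$. Each edge conflicts with fewer than $J=2D^2$ others. By the theorem of \cite{hajnal}, a graph of maximum degree less than $J$ has a proper coloring with $J$ colors whose classes differ in size by at most one. Applied to the conflict graph, this partitions $G_0$ into matchings $\cM_1,\dots,\cM_J$, each with at least $\lfloor(p-1)/J\rfloor$ edges. These matchings are induced: every edge of $G_0$ between two vertices covered by $\cM_j$ belongs to $\cM_j$.

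Put $a_j=2^{-j}$ and $b_0=\kappa$. Recursively, let $k_j$ and $b_j$ be the constants of Lemma~\ref{lem.round} for $(a_{j-1},b_{j-1},\delta)$. Choose $p_0\geq2D+2$ with $\lfloor(p_0-1)/J\rfloor\geq\max_jk_j$. For $p\geq p_0$, partition each $\cM_j$ into groups of between $k_j$ and $2k_j$ edges. These partitions do not depend on the frequency.

Fix $\omega$. Apply Lemma~\ref{lem.round} with $\cM_1$ to $f^{-1}(\omega)$, then with $\cM_2$ to each resulting matrix, and so on. After $J$ rounds, $f(\omega)$ is a convex combination of inverses of matrices $\Theta$ with $a_JI\preceq\Theta\preceq b_JI$. Each such $\Theta$ has three further properties.

First, $\Theta$ vanishes on $G_0$. An edge of $\cM_j$ is set to zero in round $j$, and no other round changes this entry because the matchings are induced.

Second, $r_{u,v}(\Theta)<\delta$ for all pairs. This holds after the last round in which $u$ or $v$ is covered, and later rounds leave the $\{u,v\}$ block unchanged.

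Third, an off-diagonal entry of $\Theta$ can be nonzero only if both vertices belong to the vertex set of a common group in some round.

The complement of $G_0$ has minimum degree at least $p/2$, so it contains a Hamiltonian cycle by the theorem of \cite{dirac}. Let $G'$ consist of this cycle and of all pairs outside $G_0$ which belong to a common group. Then $G'$ is connected, disjoint from $G_0$, and has maximum degree at most $d'=d+2+4\sum_jk_j$. The set
$$\cK=\{\Theta\in\HH_{G'}:\ (a_J/2)I\prec\Theta\prec2b_JI,\ \ r_{u,v}(\Theta)<\delta\text{ for all }u\neq v\}$$
is $G'$-admissible, and we have shown that $f(\omega)\in\cC(\cK)$ for all $\omega$. Theorem~\ref{thm.hull}(i) with the band $[0,\pi]$ gives the assertion with $\kappa'=4b_J/a_J$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor.fdr}]
(i) For every Hamiltonian path $G$, Theorem~\ref{thm.perron}(i) with $\Delta=A_G$ gives an autoregressive $\widetilde f\sim_nf$ with graph $G$. All pairs outside $G$ are null under $\widetilde f$, so
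$$E_f\{|\widehat E\setminus G|/\max(1,|\widehat E|)\}\leq\alpha .$$
A given pair belongs to a uniformly random Hamiltonian path with probability $2/p$. Averaging over $G$ yields $(1-2/p)P_f(\widehat E\neq\emptyset)\leq\alpha$.

(ii) Take the constants and $\widetilde f$ from Theorem~\ref{thm.rewire}, applied with $1/2$ in place of $\delta$. Pairs outside $G(f)$ are null under $f$, and pairs in $G(f)$ are null under $\widetilde f$. Since $\widehat E$ has the same law under both, $P_f(\widehat E\neq\emptyset)\leq FDR(f)+FDR(\widetilde f)\leq2\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.consistency}]
We use a diagonal argument of the kind familiar from \cite{dembo}. Let $u,v$ be nonadjacent vertices of a graph $G$ with a common neighbor $u'$, and let $G^+$ be $G$ with the edge $\{u,v\}$ added.

\emph{Claim.} Let $0\leq\psi_n\leq1$ be statistics with $E_g\psi_n\to1$ for every real-analytic $g\in\cF_p$ with graph $G^+$. Then $\limsup_nE_f\psi_n=1$ for some $f\in\mathcal A_p$ with graph $G$.

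Put $B=(e_u+e_v)e_{u'}^\top+e_{u'}(e_u+e_v)^\top\in\HH_G$. Let $\Theta^{-1}$ be autoregressive with graph $G$, and for small $\eps>0$ define the real-analytic spectral density
$$g_{\Theta,\eps}(\omega)=\frac1{2\pi}\int_{-\pi}^{\pi}\{\Theta(\omega)+\eps\cos(\vartheta)B\}^{-1}d\vartheta .$$
By Lemma~\ref{lem.local} with $S=\{u,v,u'\}$, its inverse agrees with $\Theta$ outside $S\times S$. A Neumann expansion gives
$$g_{\Theta,\eps}^{-1}=\Theta-\tfrac12\eps^2B\Theta^{-1}B+O(\eps^3)$$
uniformly in $\omega$, and $(B\Theta^{-1}B)_{u,v}=(\Theta^{-1})_{u',u'}>0$. Hence $g_{\Theta,\eps}$ has graph $G^+$ for all small $\eps$. By the Riemann--Lebesgue lemma, applied to the Fourier expansion in $\vartheta$, each autocovariance of $\{\Theta(\omega)+\eps\cos(N\omega)B\}^{-1}$ converges to that of $g_{\Theta,\eps}$ as $N\to\infty$. Note also that, for fixed $n$, $E_f\psi_n$ is a continuous function of $\Gamma(0),\dots,\Gamma(n-1)$, because the Gaussian laws involved are nonsingular.

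Start with $\Theta_0=I+A_G/(2p)\succeq I/2$ and $\eta_0=1/4$. Given $\Theta_{j-1}$, choose $\eps_j>0$ such that $\eps_j\|B\|_2\leq2^{-j}\min_{l<j}\eta_l$ and $g_j=g_{\Theta_{j-1},\eps_j}$ has graph $G^+$. Choose $n_j\geq j$ with $E_{g_j}\psi_{n_j}>1-1/j$. Then choose $N_j\geq1$ so large that the same inequality holds under $\Theta_j^{-1}$, where
$$\Theta_j(\omega)=\Theta_{j-1}(\omega)+\eps_j\cos(N_j\omega)B .$$
Finally, choose $\eta_j>0$ such that the inequality persists for every $f\in\cF_p$ with $\sup_\omega\|f^{-1}(\omega)-\Theta_j(\omega)\|_2\leq\eta_j$.

The limit $\Theta_\infty$ is within $\eta_j$ of $\Theta_j$ for every $j\geq0$, and in particular it is positive definite. It has summable Fourier coefficients, so $f=\Theta_\infty^{-1}\in\mathcal A_p$ by Wiener's lemma. Every $\Theta_j$, $j\leq\infty$, takes values in $\HH_G$ and has coefficient $\Theta_0$ at lag zero, so its graph is $G$. Since $E_f\psi_{n_j}>1-1/j$ for all $j$, the claim follows.

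Part (ii) is the claim for $G=\{\{u,u'\},\{u',v\}\}$, since a nonzero analytic function does not vanish on a band.

For part (i), let $\widehat\phi_n$ be consistent on $\mathcal A_p$. The claim, with $\psi_n$ the indicator of $\widehat\phi_n=\phi(G^+)$, shows that $\phi(G)=\phi(G^+)$. Repeatedly joining vertices with a common neighbor turns every component into a clique, so $\phi$ depends only on the components.

Conversely, join $u$ and $v$ if $\max_{|h|\leq\log n}|\widehat\Gamma_{u,v}(h)|>n^{-1/4}$. Each $\widehat\Gamma_{u,v}(h)$ has mean $(1-|h|/n)\Gamma_{u,v}(h)$ and variance $O(1/n)$, uniformly in $h$. With probability tending to one, this rule therefore joins exactly the pairs with $f_{u,v}\not\equiv0$. The resulting graph has the same components as $G(f)$, because $f$ and $f^{-1}$ are block diagonal with respect to the same partitions.

For part (iii), the estimator $\check f(\omega)=(2\pi)^{-1}\sum_{|h|\leq\log n}\widehat\Gamma(h)e^{-ih\omega}$ has uniform error $O_P(\tau_n)$, where $\tau_n=n^{-1/2}\log n+1/w(\log n)\to0$. With probability tending to one it is invertible at all frequencies, and its inverse has error of the same order. Joining $u$ and $v$ if $\sup_\omega|(\check f^{-1}(\omega))_{u,v}|>\tau_n^{1/2}$ gives a consistent estimator of $G(f)$.
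\end{proof}

\end{document}
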